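# Entry Fee Reallocation in Content Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform that charges creators an entry fee can return the money as rewards for quality. Zhu, Xie and Cheung (2025) showed that their Max-Min reallocation maximises average quality, and that their Max-Max reallocation maximises the expected best quality when the cost satisfies $c''\le (c')^2$. We strengthen this theorem in two directions. The first concerns the expected $L^p$-norm of the qualities, which interpolates between the two metrics. For every $1<p<\infty$ and a class of costs containing all convex power costs, we prove that every optimal reallocation lies on one explicit path from Max-Max to Max-Min. For power costs, we also locate the optimum on this path in three regimes. The second concerns the best quality. We give a necessary and sufficient condition on a convex cost for Max-Max to be optimal under all default rewards and fees. Without such a condition, any reward vector that pays nothing to the last rank can be the unique optimum.

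## 1 Introduction

Content platforms commonly reward creators according to how their items rank. Since advertisers and sponsors help to set these rewards, a platform may be unable to cut them. It can instead collect entry fees and use them to raise the rewards of selected ranks. Zhu, Xie and Cheung [2025] formalised this as the Entry Fee Reallocation Mechanism (EFRM). Their Theorem 14 identifies two optimal schemes. Under convex costs, *Max-Min*, which raises the low rewards first, maximises the average quality (the $L^1$ metric). If $c''\le(c')^2$, then *Max-Max*, which gives all available money to the winner, maximises the expected best quality (the $L^\infty$ metric).

This leaves two questions open. First, a platform usually values both breadth and outstanding items, and the theorem says nothing about the $L^p$ metrics in between. Second, the condition $c''\le (c')^2$ fails near zero for every cost $\kappa q^r$ with $r>1$, and it is not clear what should replace it.

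We address both questions. In Section 3.1, we show that for a broad class of costs, every $L^p$-optimal EFRM runs Max-Min on the ranks above a cutoff, gives a remainder to the cutoff rank, and adds nothing below it (Theorem 3). For $c(q)=\kappa q^r$, the optimum is Max-Min when $p\le r$ and Max-Max when $p\ge5r^2$. For $p$ just above $r$, in large markets with high fees, about $(r-1)/(2(p-r))$ creators are rewarded (Theorem 4). In Section 3.2, we characterise the convex costs for which Max-Max is always $L^\infty$-optimal (Theorem 5). We also show that convexity alone imposes no structure on the optimum (Proposition 6).

The main difficulty is that the $L^p$-norm is not additive, so the marginal value of an item depends on the distribution of all competing items. We take a Laplace transform, under which the competitors factorise, and show that equilibrium behaviour permits only one sign change in the resulting expression.

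After reviewing related work, we set out the model in Section 2 and the results in Section 3. Complete proofs are in the appendix.

**Related work.** Rank-order contests among identical players were studied by Glazer and Hassin [1988] and Barut and Kovenock [1998]. Ghosh and Hummel [2014] analysed rank-order rewards for user-generated content. Fang, Noe and Strack [2020] proved that prize inequality lowers effort under convex costs, which is the force behind Max-Min.

The closest subsequent work is by Golrezaei, Hajiaghayi and Shin [2026]. They take power costs and prizes with no lower bounds other than zero. Their objectives include mixtures of user welfare and average quality, posynomials of individual quality, and the highest quality. For these, they show that optimal prizes have the form $\beta_1\ge\beta_2=\dots=\beta_{n-1}\ge\beta_n=0$. We borrow their strategy of determining the shape of the gradient by variation diminishing [Karlin, 1968] and then applying first-order conditions. Their gradient is valley-shaped. We show that the gradient of the expected $L^p$-norm is single-peaked, and that its optimum can lie outside their family.

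Entry fees and negative prizes have also been used to fund prizes in other contest models [Fu and Lu, 2010; Liu et al., 2018]. Chawla, Hartline and Sivan [2019] maximise the best submission when abilities are private.

## 2 Model

We use the model of Zhu et al. [2025]. There are $n\ge3$ creators, and we write $m=n-1$. Each creator chooses a quality $q\in[0,1]$ at cost $c(q)$. The function $c$ is continuous with $c(0)=0$, and is twice differentiable with $c'>0$ on $(0,1)$. Let $\varphi=c^{-1}$.

**Rank-Order (RO) Mechanism.** The creator with the $i$-th highest quality receives $\alpha_i$, with ties broken at random. The default rewards satisfy $\alpha_1\ge\dots\ge\alpha_n=0$. Their total $B$ satisfies $0<B\le1$ and $B<c(1)$.

**Definition 1** (EFRM; Zhu et al., 2025). An EFRM with fee $\xi>0$ charges every creator $\xi$. It then runs an RO mechanism with nonincreasing rewards $\overline\alpha_i\ge\max\{\xi,\alpha_i\}$, subject to $\sum_i(\overline\alpha_i-\alpha_i)\le n\xi$.

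We work with the *net rewards* $\beta_i=\overline\alpha_i-\xi$. The constraints say that $\beta$ is nonincreasing, has total at most $B$, and respects the *floors* $\ell_i=(\alpha_i-\xi)_+$. The money left after paying the floors is $R=B-\sum_i\ell_i>0$.

**Nash Equilibrium (NE).** Put

$$\pi_i(t)=\binom{m}{i-1}t^{n-i}(1-t)^{i-1},\qquad h(t)=\sum_{i=1}^n\beta_i\pi_i(t).$$

Here $\pi_i(t)$ is the probability that an item at quantile $t$ has rank $i$, and $\int_0^1\pi_i=1/n$. The game has a unique symmetric NE. In it, the qualities are independent and have quantile function

$$Q(t)=\varphi(h(t)-\beta_n).\tag{1}$$

See Barut and Kovenock [1998], with $c(q)$ as the bid, or Theorem 2 of Zhu et al. [2025].

**Quality metrics.** For $1\le p\le\infty$, the $L^p$ metric is

$$J_p(\beta)=\mathbb E\,\|(q_1,\dots,q_n)\|_p$$

at this NE. Thus $J_1/n$ is the average quality and $J_\infty$ is the expected best quality. The proof of Proposition 5 of Zhu et al. works instead with the additive moment $\mathbb E[q^p]$. The $p$-th root of that moment tends to the top of the support, and so does not recover $J_\infty$.

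By (1), lowering a positive $\beta_n$ to zero strictly raises $Q$ on $(0,1)$. So does adding unspent money to $\beta_1$. Hence every optimal EFRM lies in

$$\mathcal P=\Big\{\beta:\ \beta_1\ge\dots\ge\beta_n=0,\ \ \beta_i\ge\ell_i,\ \ \textstyle\sum_i\beta_i=B\Big\}.$$

An optimum exists by compactness.

## 3 Strategic Barriers

### 3.1 Strategic Barriers under the $L^p$ Metric

For $1\le k\le m$ and $z\ge0$, let $\mathrm{Fill}(k,z)$ spend $z$ on the top $k$ ranks, raising the lowest floors first:

$$\mathrm{Fill}(k,z)_i=\begin{cases}\max\{\ell_i,\lambda\},&i\le k,\\ \ell_i,&i>k,\end{cases}\qquad\text{where }\lambda\ge\ell_k\text{ solves }\sum_{i\le k}(\lambda-\ell_i)_+=z.$$

Max-Max is $\mathrm{Fill}(1,R)$. Max-Min, with the last rank receiving only a refund of its fee, is $\mathrm{Fill}(m,R)$. The following scheme connects them.

> **Algorithm 1: Top-$k$ Max-Min Reallocation**
>
> **Require:** a cutoff $k\in\{1,\dots,m\}$ and, if $k\ge2$, a remainder $0<y\le\mathrm{Fill}(k,R)_k-\ell_k$.
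> 1. If $k=1$, return $\mathrm{Fill}(1,R)$.
> 2. Otherwise, compute $\mathrm{Fill}(k-1,R-y)$, add $y$ to rank $k$, and return the result.

As $y$ grows, the output moves from $\mathrm{Fill}(k-1,R)$ to $\mathrm{Fill}(k,R)$. The outputs therefore form a single piecewise linear path in $\mathcal P$. This path depends on neither $p$ nor $c$.

**Example: The path with 5 creators.** Let $\alpha=(0.4,0.3,0.2,0.1,0)$ and $\xi=0.1$. Then $\ell=(0.3,0.2,0.1,0,0)$ and $R=0.4$. The path visits

$$(0.7,0.2,0.1,0,0)\to(0.45,0.45,0.1,0,0)\to(\tfrac13,\tfrac13,\tfrac13,0,0)\to(\tfrac3{10},\tfrac7{30},\tfrac7{30},\tfrac7{30},0).$$

Our condition on costs uses the elasticity of marginal cost, $\eta(q)=qc''(q)/c'(q)$.

**Definition 2.** A convex cost is *$p$-regular* if, on $(0,\varphi(B)]$, the function $\min\{\eta,p-1\}$ is nondecreasing and increases by at most $1$ in total.

For a finite sum $c(q)=\sum_ja_jq^{r_j}$ with $a_j>0$ and $r_j\ge1$, the elasticity $\eta$ is a weighted mean of the numbers $r_j-1$ and is nondecreasing in $q$. Such a cost is therefore $p$-regular for every $p\le2$. It is $p$-regular for every $p$ if the exponents differ by at most $1$. This covers all convex power costs and all costs $a_1q+a_2q^2$ with $a_1,a_2>0$. The cost $e^q-1$ is also $p$-regular for every $p$.

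**Theorem 3** (Optimal Reallocation). *Let $1<p<\infty$ and let $c$ be $p$-regular. For every number of creators, every default $\alpha$ and every fee $\xi$, every $L^p$-optimal EFRM is a Top-$k$ Max-Min Reallocation for some cutoff and remainder. If $\eta\ge p-1$ on $(0,\varphi(B)]$, then Max-Min is the unique optimum.*

The platform's problem, which need not be concave, thus reduces to a search over one real parameter. For power costs we can say more about where the optimum lies.

**Theorem 4.** *Let $c(q)=\kappa q^r$ with $r>1$.*

1. *If $1<p\le r$, then Max-Min is the unique $L^p$-optimal EFRM, for all $n$, $\alpha$ and $\xi$.*
2. *If $5r^2\le p<\infty$, then Max-Max is the unique $L^p$-optimal EFRM, for all $n$, $\alpha$ and $\xi$.*
3. *Fix $r$, and consider a sequence of markets with $\xi\ge\alpha_1$, $p\downarrow r$ and $n(p-r)\to\infty$. Any optimal EFRMs $\beta$ and their cutoffs $k$ satisfy*
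$$k=(1+o(1))\,\frac{r-1}{2(p-r)},\qquad J_p(\beta)=(1-o(1))\,\varphi(B).$$

The value in part 3 is asymptotically the best attainable by any mechanism with net budget $B$, whether or not it is based on ranks. Indeed, nonnegative expected utilities force $\mathbb E\sum_i\kappa q_i^r\le B$, so $\mathbb E\|\mathbf q\|_p\le\mathbb E\|\mathbf q\|_r\le\varphi(B)$. Moreover, $3\le k\le n-2$ eventually, so these optima do not have the form $\beta_2=\dots=\beta_{n-1}$.

The threshold in part 1 is sharp. For fixed $p>r$, Max-Min achieves at most $n^{1/p}m^{-1/r}\varphi(B)$, which vanishes as $n$ grows. Max-Max achieves at least $\frac{n}{n+m/r}\varphi(B)\ge\varphi(B)/2$.

### 3.2 Strategic Barriers under the $L^\infty$ Metric

For the best quality, the optimality of Max-Max across all defaults and fees is decided by the sign of one function of one variable:

$$D_n(y)=\int_0^1t^{2n-3}\,(nt-n+1)\,\varphi'(y\,t^{n-1})\,dt .$$

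**Theorem 5** (Optimality of Max-Max). *Fix $n\ge3$ and $0<\bar B\le1$ with $\bar B<c(1)$. Consider the statement*

> $(\ast)$ *Max-Max is $L^\infty$-optimal for every default of total at most $\bar B$ and every fee.*

1. *If $c$ is convex, then $(\ast)$ holds if and only if $D_n(y)\ge0$ for all $y\in(0,\bar B]$.*
2. *Whether or not $c$ is convex, $(\ast)$ holds if $c$ is log-concave on $(0,\varphi(\bar B)]$, that is, if $c\,c''\le(c')^2$ there.*

Since $c\le1$ on this interval, the condition $c''\le(c')^2$ of Zhu et al. implies log-concavity. Part 2 also covers every power cost. The exact condition is weaker still.

**Example: A cost that is not log-concave.** Let $c(q)=1-\sqrt{1-q}$, so that $\varphi'(x)=2(1-x)$. Log-concavity fails wherever $c(q)>1/2$. However,

$$D_n(y)=\frac1{2n-1}-\frac{4y}{9n-6}>0\qquad(n\ge3,\ 0<y<1).$$

Hence $(\ast)$ holds for every $n\ge 3$ and $\bar B<1$.

The next result shows that no scheme chosen without knowledge of the cost can be optimal for all convex costs.

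**Proposition 6.** *Let $\beta^*_1\ge\dots\ge\beta^*_n=0$ have total $B\in(0,1]$. There is a smooth, strictly convex cost under which $\beta^*$ is the unique $L^\infty$-optimal EFRM whenever $\beta^*\in\mathcal P$. In particular, this holds for every default of total $B$ and every fee $\xi\ge\alpha_1$.*

Since $0\le J_p-J_\infty\le n^{1/p}-1$, the $L^p$-optima for this cost converge to $\beta^*$ as $p\to\infty$. Taking $\beta^*$ off the path of Algorithm 1 shows that convexity cannot replace regularity in Theorem 3.

## 4 Conclusion

For regular costs, Max-Max and Max-Min are the two ends of a path that contains the optimal reallocation for every intermediate $L^p$ metric (Theorem 3). For the best quality, a one-variable test identifies exactly the convex costs under which Max-Max is always optimal (Theorem 5).

Several questions remain. First, we have shown regularity to be sufficient, but have not found the largest class of costs for which Theorem 3 holds. Second, we do not claim that the threshold $5r^2$ is sharp, and we have no closed form for the optimum at a general $p$. Finally, our results, like the theorem they extend, concern identical creators at the symmetric NE.

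## A Summary of Related Work

| Paper | Metric | Cost | Reward floors | Optimal rewards |
|---|---|---|---|---|
| Fang et al. [2020] | $L^1$ | Convex | No | Equal except for the last |
| Zhu et al. [2025] | $L^1$ | Convex | Yes | Max-Min |
| Zhu et al. [2025] | $L^\infty$ | $c''\le(c')^2$ | Yes | Max-Max |
| Golrezaei et al. [2026] | Welfare mixtures, posynomials, highest quality | Power | No | $\beta_1\ge\beta_2=\dots=\beta_{n-1}$ |
| **This work** | $L^p$, $1<p<\infty$ | $p$-regular | Yes | Top-$k$ Max-Min |
| **This work** | $L^\infty$ | Convex | Yes | Always Max-Max iff $D_n\ge0$ |

## B Proof of Theorem 3

Fix $\beta\in\mathcal P$, so that $Q=\varphi\circ h$ and $h(0)=0$. We have

$$h'(t)=m\sum_{i=1}^m(\beta_i-\beta_{i+1})\binom{m-1}{i-1}t^{m-i}(1-t)^{i-1},\qquad \frac{h(t)}{t^m}=\sum_{i=1}^m\beta_i\binom m{i-1}\Big(\frac{1-t}t\Big)^{i-1}.$$

These give the following facts on $(0,1)$, which we use in all the proofs:

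$$h'>0,\qquad h(t)/t^m\text{ is nonincreasing},\qquad th'(t)\le mh(t),\qquad h(t)\ge\beta_1t^m.\tag{2}$$

Let $\gamma=1-1/p$, and let $S=q_2^p+\dots+q_n^p$ at the NE. Define

$$K(x)=\mathbb E(1+S/x)^{-\gamma},\qquad W(q)=\frac{K(q^p)}{c'(q)},\qquad w=W\circ Q,\qquad g_i=n\int_0^1w\,\pi_i .$$

The number $K(q^p)$ is the expectation of $\partial\|\mathbf q\|_p/\partial q_1$ given $q_1=q$. Thus $g_i$ is the marginal value of money at rank $i$. It may be infinite when $\beta_i=0$.

A *transfer from $i$ to $j$* is feasible if $\beta+\delta(e_j-e_i)\in\mathcal P$ for all small $\delta>0$.

**Lemma 7.** *Let $c$ be convex. If $\beta_i>0$, then $g_i<\infty$. If $\beta$ is optimal and a transfer from $i$ to $j$ is feasible, then $g_j\le g_i<\infty$.*

*Proof.* Since $\varphi$ is concave with $\varphi(0)=0$, we have $x\varphi'(x)\le\varphi(x)\le1$. Together with $K\le1$ and $\beta_i\pi_i\le h$, this gives $g_i\le n/\beta_i$.

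A feasible transfer has $\beta_i>0$. Write $q_a=\varphi(h(t_a))$ with independent uniform $t_1,\dots,t_n$. The transfer replaces $h$ by $h+\delta(\pi_j-\pi_i)\ge(1-\delta/\beta_i)h$. By concavity, each quality retains at least a fraction $1-\delta/\beta_i$ of its value. The difference quotients of $\|\mathbf q\|_p$ are therefore at least $-n/\beta_i$. As $\delta\downarrow0$, they converge almost surely to

$$\sum_a\frac{\partial\|\mathbf q\|_p}{\partial q_a}\,\varphi'(h(t_a))\,(\pi_j-\pi_i)(t_a),$$

whose expectation is $g_j-g_i$. Fatou's lemma and optimality give $g_j-g_i\le0$. ∎

The key step concerns the elasticity

$$\varepsilon(x)=\frac{xK'(x)}{K(x)}=\frac{\gamma}{K(x)}\,\mathbb E\Big[(1+S/x)^{-\gamma}\frac S{x+S}\Big]\in(0,\gamma).\tag{3}$$

**Lemma 8.** *Let $S$ be the sum of $m$ independent copies of a variable $X\in(0,\bar x]$. Suppose the CDF $G$ of $X$ is continuous, is $C^1$ on $(0,\bar x)$, and satisfies $msG'(s)\ge\theta_0G(s)$ there. If $\varepsilon(x_0)\le\theta_0$, then $\varepsilon(x)-\varepsilon(x_0)$ has the sign of $x_0-x$ for every $x>0$.*

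*Proof.* Put $\theta=\varepsilon(x_0)\in(0,\theta_0]$ and $L(z)=\mathbb Ee^{-zX}$. The Gamma integral and independence give

$$K(x)=\frac1{\Gamma(\gamma)}\int_0^\infty u^{\gamma-1}e^{-u}L(u/x)^m\,du .$$

We may differentiate under the integral because $|zL'(z)|\le1$. Substituting $z=u/x$ afterwards, we obtain

$$xK'(x)-\theta K(x)=\frac{x^\gamma}{\Gamma(\gamma)}\int_0^\infty z^{\gamma-1}e^{-xz}L(z)^{m-1}N(z)\,dz,\tag{4}$$

where $N(z)=-mzL'(z)-\theta L(z)$.

Now $-L'(z)=\int_0^{\bar x}se^{-zs}G'(s)\,ds$ and $L(z)=z\int_0^{\bar x}e^{-zs}G(s)\,ds+e^{-z\bar x}$. Hence

$$\frac{e^{z\bar x}N(z)}z=\int_0^{\bar x}e^{z(\bar x-s)}\big(msG'(s)-\theta G(s)\big)\,ds-\frac\theta z .$$

The factor $msG'-\theta G$ is nonnegative, so the right side is strictly increasing in $z$. The integral in (4) vanishes at $x=x_0$, so $N$ takes both signs. Thus $N(z)$ has the sign of $z-z_0$ for some $z_0>0$.

We finish with the classical rule of signs for Laplace transforms. Subtracting a multiple of the vanishing integral at $x_0$, we can write the integral in (4) as

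$$\int_0^\infty z^{\gamma-1}e^{-x_0z}L(z)^{m-1}N(z)\big(e^{(x_0-x)z}-e^{(x_0-x)z_0}\big)\,dz .$$

For every $z\ne z_0$, the integrand has the sign of $x_0-x$. ∎

Call a continuous function on $(0,1)$ *single-peaked* if, for some $t^*\in[0,1]$, it is strictly increasing before $t^*$ and strictly decreasing after $t^*$.

**Lemma 9.** *If $c$ is $p$-regular, then $w$ is single-peaked. If $\eta\ge p-1$ on $(0,\varphi(B)]$, then $w$ is strictly decreasing.*

*Proof.* Since $Q$ is strictly increasing, it suffices to study $W$ on $(0,Q(1))$. There

$$qW'(q)/W(q)=p\,\varepsilon(q^p)-\eta(q).\tag{5}$$

By (3), $p\varepsilon<p-1$, which proves the second claim.

Let $\tilde\eta=\min\{\eta,p-1\}$ and $\eta_0=\tilde\eta(0+)$. The function $qc'-(1+\eta_0)c$ tends to $0$ at the origin and has derivative $(\eta-\eta_0)c'\ge0$. Hence $qc'\ge(1+\eta_0)c$.

The CDF of $X=q_2^p$ is $G(s)=h^{-1}(c(s^{1/p}))$ on $[0,Q(1)^p]$. Writing $q=s^{1/p}$ and $t=G(s)$, we obtain from (2) that

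$$\frac{msG'(s)}{G(s)}=\frac{m\,qc'(q)}{p\,th'(t)}\ge\frac{qc'(q)}{p\,c(q)}\ge\frac{1+\eta_0}p=:\theta_0 .$$

If $W'$ has no zero, it has constant sign by Darboux's theorem, and we are done. Suppose $W'(q_0)=0$. Then $\eta(q_0)=p\varepsilon(q_0^p)<p-1$, so $\eta(q_0)=\tilde\eta(q_0)\le1+\eta_0$ by regularity. Lemma 8 therefore applies at $x_0=q_0^p$. It shows that $p\varepsilon(q^p)-\eta(q_0)$ has the sign of $q_0-q$.

Since $\tilde\eta$ is nondecreasing and $\tilde\eta(q_0)<p-1$, we also have $\eta(q)\le\eta(q_0)$ for $q<q_0$ and $\eta(q)\ge\eta(q_0)$ for $q>q_0$. By (5), $W'(q)$ has the sign of $q_0-q$. ∎

The next lemma is a case of the variation diminishing property of the Bernstein basis. We include a proof because we need the strict form.

**Lemma 10.** *If $w$ is single-peaked, $i<j<k$, and $g_i,g_j,g_k$ are finite, then $g_j>\min\{g_i,g_k\}$.*

*Proof.* Suppose not, and put $v=w-g_j$. Then $\int v\pi_j=0$, $\int v\pi_i\ge0$ and $\int v\pi_k\ge0$. The set $\{v>0\}$ is a nonempty interval $(t_1,t_2)\ne(0,1)$, and $v<0$ outside its closure.

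The ratios $\pi_i/\pi_j$ and $\pi_k/\pi_j$ are positive multiples of a positive and a negative power of $u=t/(1-t)$, respectively. We can therefore choose $a,b\ge0$ such that $\rho=(a\pi_i+b\pi_k)/\pi_j$ is below $1$ on $(t_1,t_2)$ and above $1$ outside its closure:

- If $t_1=0$, take $b=0$ and scale so that $\rho(t_2)=1$.
- If $t_2=1$, take $a=0$ and scale so that $\rho(t_1)=1$.
- Otherwise, take $a,b>0$ with $\rho(t_1)=\rho(t_2)=1$, and use the strict convexity of $\rho$ in $\log u$.

Then $0>\int v\pi_j(\rho-1)=a\int v\pi_i+b\int v\pi_k\ge0$, a contradiction. ∎

*Proof of Theorem 3.* Let $\beta$ be optimal, and let $k\le m$ be the largest index with $\beta_k>\ell_k$. If $k=1$, then $\beta$ is Max-Max. Otherwise, we claim that

$$\beta_i=\max\{\ell_i,\beta_{k-1}\}\qquad\text{for all }i\le k-1.$$

If the claim fails, take the largest index $i$ at which it does. Then $i\le k-2$ and

$$\beta_i>\max\{\ell_i,\beta_{k-1}\}\ge\max\{\ell_{i+1},\beta_{k-1}\}=\beta_{i+1}.$$

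Also $\beta_k>\ell_k\ge\ell_{k+1}=\beta_{k+1}$. So the transfers from $i$ to $i+1$ and from $k$ to $i+1$ are both feasible. Lemma 7 gives $g_{i+1}\le\min\{g_i,g_k\}$, with all three values finite. This contradicts Lemmas 9 and 10.

By the claim, $\beta=\mathrm{Fill}(k-1,R-y)+ye_k$ with $y=\beta_k-\ell_k$. Monotonicity of $\beta$ gives $\sum_{i\le k}(\beta_k-\ell_i)_+\le R$, so $\beta_k\le\mathrm{Fill}(k,R)_k$. Hence $\beta$ is an output of Algorithm 1.

Finally, suppose that $\eta\ge p-1$ and $\beta\ne\mathrm{Fill}(m,R)$. Take the largest $i<m$ with $\beta_i>\max\{\ell_i,\beta_m\}$. As above, the transfer from $i$ to $i+1$ is feasible, so $g_{i+1}\le g_i<\infty$. But $\pi_{i+1}-\pi_i$ has integral zero and changes sign once, from positive to negative. Since $w$ is strictly decreasing, $g_{i+1}>g_i$, a contradiction. ∎

## C Proof of Theorem 4

Here $\eta\equiv r-1$, so $c$ is $p$-regular for every $p$. Part 1 follows from Theorem 3.

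### Part 2

It suffices to show that $g_1>g_2$ whenever $\beta\in\mathcal P$ has $\beta_2>0$. Indeed, at an optimum with cutoff $k\ge2$, the transfer from $k$ to $1$ is feasible, so $g_1\le g_k$. This gives $g_1\le g_2$, directly if $k=2$ and by Lemma 10 otherwise.

Rescaling all qualities multiplies $w$ by a positive constant. We may therefore take $Q(1)=1$ and $w=Q^{1-r}K(Q^p)$. By (2), $Q(t)^r\ge t^m$. In particular, $t^mw(t)\le Q(t)\to0$ as $t\to0$. Since $\pi_1-\pi_2=-(t^m(1-t))'$, integration by parts gives

$$g_1-g_2=n\int_0^1t^m(1-t)\,w'(t)\,dt .$$

This is positive if $w$ is strictly increasing. Otherwise $w$ peaks at some $t^*<1$. Then $(t^*-t)w'(t)\ge0$ for all $t$, and so

$$g_1-g_2\ge n(1-t^*)\int_0^1t^mw'(t)\,dt=n(1-t^*)\Big(w(1)-\int_0^1w\,d(t^m)\Big).\tag{6}$$

We bound the two terms in this case.

*The first term.* As $w$ decreases near $1$, (5) gives $p\varepsilon(1)\le r-1$. By (3), this rearranges to

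$$(p-r)\,\mathbb E\big[S(1+S)^{-\gamma-1}\big]\le(r-1)\,\mathbb E(1+S)^{-\gamma-1}.$$

Write $S=X+S'$, where $X\le1$ is one of the $m$ summands. By symmetry, independence and $2+S'\le2(1+S)$,

$$\mathbb E\big[S(1+S)^{-\gamma-1}\big]\ge m\,\mathbb EX\cdot\mathbb E(2+S')^{-\gamma-1}\ge\tfrac14\,\mathbb ES\cdot\mathbb E(1+S)^{-\gamma-1}.$$

Thus $\mathbb ES\le4(r-1)/(p-r)$. Jensen's inequality now gives

$$w(1)=\mathbb E(1+S)^{-\gamma}\ge\mathbb Ee^{-S}\ge\exp\Big(-\frac{4(r-1)}{p-r}\Big).$$

*The second term.* Let $M$ and $M'$ be independent, each distributed as the maximum of $m$ qualities. Since $S$ is at least its largest summand, symmetrising gives

$$\int_0^1w\,d(t^m)\le\mathbb E\frac{M^{p-r}}{(M^p+M'^p)^\gamma}=\frac12\,\mathbb E\frac{M^{p-r}+M'^{p-r}}{(M^p+M'^p)^\gamma}.$$

By Hölder's inequality, the last numerator is at most $2^{r/p}(M^p+M'^p)^{1-r/p}$. Using also $Q(t)\ge t^{m/r}$, we get

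$$\int_0^1w\,d(t^m)\le\frac{2^{r/p}}2\,\mathbb E\max\{M,M'\}^{1-r}=\frac{2^{r/p}}2\int_0^1Q^{1-r}\,d(t^{2m})\le2^{r/p}\frac r{r+1}.$$

For $p\ge5r^2$, the logarithm of the ratio of the first term to the second is therefore at least

$$\log\Big(1+\frac1r\Big)-\frac{4(r-1)}{p-r}-\frac{r\log2}p\ \ge\ \Big(\frac1r-\frac1{2r^2}\Big)-\Big(\frac4{5r}-\frac{16}{25r^2}\Big)-\frac1{5r}\ >\ 0 .$$

So the right side of (6) is positive. ∎

### Part 3

Since $\xi\ge\alpha_1$, all floors vanish. By Theorem 3, we need only consider

$$\beta=\frac B\nu\,(\underbrace{1,\dots,1}_{k-1},\ \nu-k+1,\ 0,\dots,0),\qquad \nu\in[1,m],\quad k=\lceil\nu\rceil .$$

Put $\delta=p/r-1$, so that $\delta\to0$ and $1/n=o(\delta)$. The function $u=\nu h/B$ satisfies $t^m\le u(t)\le1$ and $n\int_0^1u=\nu$. With independent uniform $t_a$, let $Y=\nu^{-1}\sum_au(t_a)^{1+\delta}$. Then $\mathbb EY\le1$, and

$$\Phi(\nu):=p\log\frac{J_p(\beta)}{\varphi(B)}=-\delta\log\nu+p\log\mathbb EY^{1/p}\le0 .$$

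*Step 1: Sequences with $\nu\to\infty$.* Let $U(\sigma)=u(1-\nu\sigma/m)$ for $0\le\sigma\le m/\nu$, and let $U=0$ beyond this range. Within the range, a binomial variable $Z$ with $m$ trials and mean $\nu\sigma$ satisfies

$$\Pr[Z\le k-2]\le U(\sigma)\le\Pr[Z\le k-1].$$

By Chebyshev's inequality, $U(\sigma)\to1$ for $\sigma<1$ and $U(\sigma)\to0$ for $\sigma>1$. By Chernoff's bound, $U(\sigma)\le e^{-\sigma/8}$ for $\sigma\ge2$. Since $U\log(1/U)\le2\sqrt U$, dominated convergence gives $\int U\log(1/U)\to0$ and $\int U^{2+2\delta}\to1$. Using $0\le u-u^{1+\delta}\le\delta u\log(1/u)$, we obtain

$$\mathbb EY=1-o(\delta),\qquad \operatorname{Var}Y=\frac{1+o(1)}\nu-\frac{(\mathbb EY)^2}n .$$

The variable $\nu Y$ is a sum of independent $[0,1]$-valued variables with total variance at most $\nu$. Its fourth central moment is at most $3\nu^2+\nu$, so $\mathbb E|Y-\mathbb EY|^3=O(\nu^{-3/2})$.

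Uniformly in $y\ge0$ and $p\ge1$,

$$y^{1/p}=1+\frac{y-1}p-\frac\gamma{2p}(y-1)^2+O(|y-1|^3).$$

Apply this to $Y/\mathbb EY$, and put $\gamma_0=1-1/r$. We get $p\log\mathbb EY^{1/p}=-(\gamma_0+o(1))/(2\nu)+o(\delta)$. Equivalently,

$$\frac{\Phi(\nu)}\delta-\log\delta=-\log(\nu\delta)-\frac{\gamma_0+o(1)}{2\nu\delta}+o(1).\tag{7}$$

In particular, $\nu_0=\gamma_0/(2\delta)$ eventually lies in $[1,m]$, and $\Phi(\nu_0)\to0$. This proves the claim about the optimal value.

*Step 2: The optimal $\nu$ tends to infinity.* Suppose that $\nu\le C$ along a subsequence. We have $u(t)\ge1/e$ for $t\ge1-1/n$. So, once $\delta\le1$, we have $Y\ge2$ whenever at least $2e^2C$ of the $t_a$ exceed $1-1/n$. The number of such $t_a$ converges in law to Poisson$(1)$, so $\Pr[Y\ge2]$ is eventually bounded away from zero.

Concavity gives

$$y^{1/p}\le1+\frac{y-1}p-\Big(1+\frac1p-2^{1/p}\Big)\mathbf 1\{y\ge2\}.$$

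The last coefficient has a positive limit because $r>1$. Hence $\limsup\Phi(\nu)<0$ along the subsequence. This contradicts $\Phi(\nu)\ge\Phi(\nu_0)\to0$.

*Step 3: Locating the optimum.* By Step 2, (7) applies to the optimal $\nu$ as well as to $\nu_0$. The function $s\mapsto-\log s-\gamma_0/(2s)$ has its unique maximum at $s=\gamma_0/2$. The right side of (7) tends to $-\infty$ if $\nu\delta$ tends to $0$ or $\infty$. So $\Phi(\nu)\ge\Phi(\nu_0)$ forces every limit point of $\nu\delta$ in $[0,\infty]$ to equal $\gamma_0/2$. Therefore $k\sim\nu_0=(r-1)/(2(p-r))$. ∎

## D Proof of Theorem 5

For $\beta\in\mathcal P$, we have $J_\infty(\beta)=n\int_0^1t^m\varphi(h(t))\,dt$. In this appendix, put

$$w(t)=t^m\varphi'(h(t))=\frac{t^m}{h(t)}\cdot h(t)\varphi'(h(t)),\qquad g_i=n\int_0^1w\,\pi_i .\tag{8}$$

The function $x\varphi'(x)=(c/c')(\varphi(x))$ is at most $1$ when $c$ is convex, and is nondecreasing when $c$ is log-concave. Also $t^m/h(t)\le1/\beta_1\le n/B$. In both cases $w$ is bounded uniformly over $\mathcal P$. We may therefore differentiate under the integral, and $g$ is the gradient of $J_\infty$.

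The derivative at $\beta$ in the direction $\mathrm{Fill}(1,R)-\beta$ is $\sum_{i=2}^m(\beta_i-\ell_i)(g_1-g_i)$. Integrating along segments shows that Max-Max is optimal provided that

$$g_1\ge g_2\ge\dots\ge g_m\qquad\text{at every }\beta\in\mathcal P.\tag{9}$$

**Log-concave costs.** Both factors of $w$ in (8) are positive and nondecreasing. Each $\pi_i-\pi_{i+1}$ has integral zero and changes sign once, from negative to positive. This gives (9) and proves part 2.

**Necessity in part 1.** Take the default $(y,0,\dots,0)$ and the fee $\xi=y$. Max-Max gives $h(t)=yt^m$, and the transfer from $1$ to $2$ is feasible. Since $\pi_1-\pi_2=t^{m-1}(nt-m)$, optimality requires $0\le g_1-g_2=nD_n(y)$.

**Sufficiency in part 1.** Fix $\beta\in\mathcal P$. We first show that

$$I(\tau):=\int_0^1w(\tau t)\,(\pi_1-\pi_2)(t)\,dt\ge0\qquad\text{for all }\tau\in(0,1].\tag{10}$$

Let $t_0=m/n$ and $y=h(\tau t_0)/t_0^m$. Then

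$$0<y\le\frac{h(t_0)}{t_0^m}=\sum_i\beta_i\binom m{i-1}m^{-(i-1)}\le B\le\bar B .$$

By (2), $h(\tau t)\ge yt^m$ for $t\le t_0$, and $h(\tau t)\le yt^m$ for $t\ge t_0$. Since $\varphi'$ is nonincreasing, in both cases

$$(nt-m)\,\varphi'(h(\tau t))\ge(nt-m)\,\varphi'(yt^m).$$

Multiplying by $\tau^mt^{2m-1}$ and integrating gives $I(\tau)\ge\tau^mD_n(y)\ge0$. This proves (10), and the case $\tau=1$ gives $g_1\ge g_2$.

For the other ranks, let $f_i(t)=t^{n-i}(1-t)_+^i$ for $t\ge0$. On $(0,1)$ we have $\pi_i-\pi_{i+1}=-\frac1n\binom nif_i'$. Let $2\le i\le m-1$. Taylor's formula gives

$$(v-1)^i=i(i-1)\int_1^v(v-\sigma)(\sigma-1)^{i-2}\,d\sigma\qquad(v\ge1).$$

Setting $v=1/t$ and multiplying by $t^n$ yields

$$f_i(t)=i(i-1)\int_1^\infty f_1(\sigma t)\,\sigma^{-m}(\sigma-1)^{i-2}\,d\sigma .$$

Differentiate in $t$, multiply by $w(t)$ and integrate. The interchanges are valid because $f_1$ is Lipschitz, $w$ is bounded, and $\sigma^{1-m}(\sigma-1)^{i-2}$ is integrable on $(1,\infty)$. After rescaling $t$ in the inner integral, we obtain

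$$g_i-g_{i+1}=\binom ni\,i(i-1)\int_1^\infty I(1/\sigma)\,\sigma^{-m}(\sigma-1)^{i-2}\,d\sigma\ge0 .$$

This proves (9). ∎

## E Proof of Proposition 6

Let $h$ correspond to $\beta^*$. Let $\mathcal K$ be the convex cone of smooth functions $\psi$ on $[0,2]$ with $\psi>0$ and $\psi'<0$. Define $V(\psi)\in\mathbb R^m$ by

$$V(\psi)_i=\int_0^1t^m\psi(h(t))\,\pi_i(t)\,dt.$$

We claim that $\mathbf 1=(1,\dots,1)$ belongs to $V(\mathcal K)$.

Suppose not. Separating $\mathbf 1$ from the convex cone $V(\mathcal K)$ gives a vector $a\ne0$ with $a\cdot V(\psi)\ge0\ge a\cdot\mathbf 1$ for all $\psi\in\mathcal K$. Put $\Pi=\sum_{i\le m}a_i\pi_i$ and $A(s)=\int_0^st^m\Pi(t)\,dt$. The $\pi_i$ are linearly independent, so $A$ is a nonzero polynomial, and $A(s)=O(s^{m+1})$ near $0$.

Taking $\psi(x)=1/(1+e^{T(x-h(s))})$ and letting $T\to\infty$ shows that $A(s)\ge0$ on $(0,1]$. Integration by parts now gives

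$$\frac{a\cdot\mathbf 1}n=\int_0^1\Pi=A(1)+m\int_0^1s^{-m-1}A(s)\,ds>0,$$

a contradiction.

Choose $\psi\in\mathcal K$ with $V(\psi)=\mathbf 1$. Set $\varphi(x)=\int_0^x\psi\big/\int_0^2\psi$ and $c=\varphi^{-1}$. This cost is smooth, increasing and strictly convex, with $c(0)=0$ and $c(1)=2>B$.

By (8), $g_1=\dots=g_m$ at $\beta^*$, so the derivative of $J_\infty$ at $\beta^*$ vanishes in every direction within $\mathcal P$. Moreover, $J_\infty$ is strictly concave on $\mathcal P$, because $\varphi$ is strictly concave and $\beta\mapsto h$ is linear and injective. Hence $\beta^*$ is the unique maximiser. ∎
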